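# Private Choices Can Be Made Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selector may face two restrictions: decisions must be taken online, and they must not reveal who else applied. We show that a mechanism which meets the second restriction can be made to meet the first. For every $\varepsilon$-jointly differentially private offline mechanism there is a random-order online algorithm whose output is distributed exactly as the output of the mechanism on a random subsample of rate $1/(1+e^{\varepsilon})$. No larger rate works for all mechanisms. For additive values and any downward-closed constraint, a private offline $\alpha$-approximation thus gives a private online algorithm with ratio $\alpha/(1+e^{\varepsilon})$. The reduction uses the output probabilities of the mechanism and need not be efficient.

We also determine the cost of hiding participation in the secretary problems on unknown matroids and unknown partial orders, when the observer sees the selected candidates but not the arrival order. In both problems the optimal worst-case success probability is $\tanh(\varepsilon/2)$ for $\varepsilon\le 0.657$, which is also the offline optimum. For $\varepsilon\ge1$ it is $1/e$, which is also the non-private optimum.

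## 1 Introduction

A hiring decision carries information about people who were not hired. When a strong applicant is turned down, the others may infer that a stronger one is looking for a job. The same happens in auctions and admissions. Such decisions are often taken online, before all the candidates are known. This paper studies how secrecy and the lack of foresight are related.

The standard model of online choice is the *secretary problem*. Candidates arrive in random order, and the best one can be selected with probability $1/e$, which is asymptotically optimal [2]. Freij and Wästlund [3] obtained the same constant for selecting a maximal element of an unknown partial order. Babaioff, Immorlica and Kleinberg [4] asked for a constant guarantee when the selected set must be independent in a matroid. Singla [5] recently achieved $1/4$, Lin and Wang [6] improved it, and Huang [7] reached $1/e$; see also [8].

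Grining, Klonowski and Sulkowska [1] brought *differential privacy* [9] to optimal stopping. They protect the selector's ranking, and analyze a mixture of the classical rule with a blind choice. They close by asking whether the *participation* of a candidate can be hidden, perhaps only for most candidates, and whether partial orders can be treated.

The appropriate notion for participation is *joint differential privacy* [10]: the outcomes of all the other candidates, taken together, should say little about any one candidate. It has been studied for matchings [11], for packing problems including random arrivals [12], and for online resource allocation [13]. Stopping under local privacy is treated in [14]. These works design algorithms for particular problems. In learning theory there is a general principle: private learnability implies online learnability [15,16]. We prove such a principle for irrevocable selection.

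### 1.1 Results

**Main results**

- Every $\varepsilon$-jointly private offline mechanism can be simulated online, exactly, on a subsample of rate $1/(1+e^\varepsilon)$ (Theorem 1). This works in random order, and in any fixed order if the selector holds a secret random sample. Under $(\varepsilon,\delta)$-privacy each candidate's outcome is lost with probability at most $\delta$.
- For additive values and downward-closed constraints, the best $\varepsilon$-private online and offline ratios differ by a factor of at most $1+e^\varepsilon$ (Corollary 1).
- The rate $1/(1+e^\varepsilon)$ is optimal for exact simulation, for every $\varepsilon>0$ (Theorem 2).
- The participation of *every* candidate can be hidden, on all matroids and all partial orders, from an observer who does not see the arrival order. The optimal accuracy is $\tanh(\varepsilon/2)$ for $\varepsilon\le0.657$ and $1/e$ for $\varepsilon\ge1$ (Theorem 3). In particular, the optimal guarantees of [3] and [7] can be had together with $1$-joint privacy. Between these ranges we obtain only bounds.

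Several tools come from earlier work. The simulation is a Metropolis chain [17]. Reversible updates of a stored sample were used for matroids by Singla [5], and order-independent output distributions were developed for contention resolution by Aminian, Niazadeh and Nuti [18]. Our contribution is that joint privacy alone, with no combinatorial structure, makes such updates possible. Section 4 uses the greedy maximum of [3], thinning as in [6], and the survivor method of [7,8]. The privacy analysis and the matching upper bound are new.

## 2 Formal model

### 2.1 Selection problems

An *instance* is a finite set $Y$ of named candidates together with some data, such as values, a partial order or a matroid. Every subset of $Y$, with the restricted data, is again an instance. We write $X+i$ and $X-i$ for adding and removing a candidate. The notation $X+i$ assumes $i\notin X$. By $Y_s$ we denote the random subset which contains each candidate independently with probability $s$.

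An *allocation* gives each candidate an outcome from a countable set. One outcome, $\bot$, means rejection. We identify allocations that differ only by the presence of rejected candidates, and write $A-i$ for $A$ with the outcome of $i$ erased. If the only other outcome is acceptance, an allocation is a set.

A *mechanism* $M$ maps each instance $X$ to a random allocation $M(X)$. Put $\mu_X(A)=\mathbb P[M(X)=A]$. For an allocation $A$ on $X$, let $\mu_{X+i}(A,o)$ be the probability that $M(X+i)$ gives $A$ to $X$ and the outcome $o$ to $i$.

In a *welfare problem* some allocations are feasible. Feasibility does not depend on rejected candidates and is preserved by erasing outcomes. Each candidate has a nonnegative value for each outcome, zero for $\bot$, and values add up. Let $\mathrm{OPT}(Y)$ be the optimal feasible value. A mechanism has *ratio* $\alpha$ if its output is always feasible and has expected value at least $\alpha\,\mathrm{OPT}(Y)$ for every $Y$.

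### 2.2 Online algorithms

An online algorithm knows only the subinstance formed by the candidates it has seen. It fixes the outcome of each candidate on arrival.

**Definition 1.** A *secretary algorithm* knows $n=|Y|$ and receives the candidates in uniformly random order. A *sample algorithm of rate $s$* does not know $n$. It first sees a sample distributed as $Y_s$. Then all the candidates arrive, in an unknown order fixed independently of the sample and of the algorithm's coins. Sampled candidates must be rejected.

The second model is a variant of those in [19,20]. The following conversion is the one used in [5].

**Fact 1.** *A secretary algorithm can simulate a sample algorithm run in uniformly random order.*

*Proof.* Toss $n$ coins of bias $s$. If $k$ show heads, reject the first $k$ arrivals and call them the sample. Then go through the coins, presenting the next sampled candidate at each head and the next real arrival at each tail. Each pair consisting of a $k$-element sample and an order arises in exactly one way, with probability $s^k(1-s)^{n-k}/n!$. ∎

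### 2.3 Differential privacy

**Definition 2 (joint privacy, after [10]).** A mechanism $M$ is *$(\varepsilon,\delta)$-JDP* if for every instance $X+i$ and every set $\mathcal S$ of allocations on $X$,
$$\mathbb P[M(X+i)-i\in\mathcal S]\le e^\varepsilon\,\mathbb P[M(X)\in\mathcal S]+\delta,$$
and the same holds with the two probabilities exchanged. For $\delta=0$ we write $\varepsilon$-JDP.

A secretary algorithm is private if its output, regarded as a mechanism, is private. As in [1], the probabilities include the random arrival order, which the observer does not see.

Our reduction needs only a weaker property.

**Definition 3.** Let $\lambda>0$. A mechanism *$(\lambda,\delta)$-hides winners* if for every instance $X+i$,
$$\sum_A\Big(\sum_{o\ne\bot}\mu_{X+i}(A,o)-\lambda\,\mu_X(A)\Big)^+\le\delta .$$

An $(\varepsilon,\delta)$-JDP mechanism $(e^\varepsilon,\delta)$-hides winners. To see this, take for $\mathcal S$ the set of allocations whose summand is positive.

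## 3 General results

In this section we prove the reduction, derive its consequences, and show that its rate is optimal.

**Theorem 1.** *Suppose that $M$ $(\lambda,\delta)$-hides winners, and let $0<s\le 1/(1+\lambda)$. There is a sample algorithm of rate $s$ with the following property. For every instance $Y$ and every order, its output is obtained from an allocation distributed as $M(Y_s)$ by erasing some outcomes, and each candidate suffers an erasure with probability at most $s\delta$.*

*In particular, if $M$ is $\varepsilon$-JDP and $s=1/(1+e^\varepsilon)$, the output is distributed exactly as $M(Y_s)$. The same conclusions hold for a secretary algorithm.*

*Remark 1.* Nothing is assumed about constraints or objectives. The algorithm evaluates the probabilities $\mu$ on sets of candidates it has seen, and we make no claim about its running time.

*Proof.* The algorithm stores a set $X$ and an allocation $A$ on $X$. Initially $X$ is the sample and $A$ is drawn from $M(X)$. When $i$ arrives, put $Z=X-i$, $B=A-i$, and
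$$u=(1-s)\,\mu_Z(B),\qquad v=s\sum_{o\ne\bot}\mu_{Z+i}(B,o).$$

1. If $i\notin X$, then with probability $\min(1,v/u)$ draw $o\neq\bot$ proportionally to $\mu_{Z+i}(B,o)$, give it to $i$, and add $i$ with this outcome to $(X,A)$. Otherwise reject $i$.
2. If $i\in X$ and $A_i\ne\bot$, reject $i$. With probability $\min(1,u/v)$ delete $i$ from $(X,A)$.
3. If $i\in X$ and $A_i=\bot$, reject $i$ and change nothing.

The membership and the stored outcome of $i$ change only at this step. Hence Case 1 occurs exactly when $i$ is not sampled, and the algorithm is legal.

We claim that every step preserves the initial distribution
$$\pi(X,A)=s^{|X|}(1-s)^{n-|X|}\mu_X(A).$$
The step leaves $(Z,B)$ unchanged. Fix this pair and put $c_Z=s^{|Z|}(1-s)^{n-1-|Z|}$. Under $\pi$, Case 1 has mass $c_Zu$ and Case 2 has mass $c_Zv$. In particular, the denominator that is used is almost surely positive. The step moves mass $c_Z\min(u,v)$ from each of these cases to the other. The mass entering Case 2 and the mass leaving it are both split among the outcomes $o$ proportionally to $\mu_{Z+i}(B,o)$. Case 3 is untouched, so the claim follows.

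Thus the final stored allocation is distributed as $M(Y_s)$. It differs from the actual output only at candidates who met Case 2 and were not deleted. Since $1-s\ge s\lambda$, this happens to $i$ with probability
$$\sum_{Z\subseteq Y-i}c_Z\sum_B(v-u)^+\le s\delta\sum_{Z\subseteq Y-i} c_Z=s\delta .$$
Fact 1 gives the secretary algorithm. ∎

For a welfare problem, let $\mathrm{Off}(\varepsilon)$ and $\mathrm{On}(\varepsilon)$ be the suprema of the ratios of $\varepsilon$-JDP mechanisms and of $\varepsilon$-JDP secretary algorithms, respectively.

**Corollary 1.** *Consider any welfare problem.*

*(a) An $(\varepsilon,\delta)$-JDP mechanism with ratio $\alpha$ gives a sample algorithm and a secretary algorithm with ratio $(\alpha-n\delta)/(1+e^\varepsilon)$ on instances with $n$ candidates.*

*(b) If $\delta=0$, these algorithms are $(\varepsilon/2)$-JDP. Hence*
$$\frac{\mathrm{Off}(\varepsilon)}{1+e^\varepsilon}\le \mathrm{On}(\varepsilon/2)\le\mathrm{On}(\varepsilon)\le \mathrm{Off}(\varepsilon).$$

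*(c) If $\mathrm{Off}(\varepsilon)\sim c\varepsilon$ as $\varepsilon\to0$, where $0<c<\infty$, then also $\mathrm{On}(\varepsilon)\sim c\varepsilon$.*

*Proof.* Let $s=1/(1+e^\varepsilon)$. Restricting a feasible allocation to $Y_s$ shows that $\mathbb E\,\mathrm{OPT}(Y_s)\ge s\,\mathrm{OPT}(Y)$. An erased outcome is feasible on its own, so it is worth at most $\mathrm{OPT}(Y)$. This proves (a).

Part (b) is amplification by subsampling [21]. Condition on $X_s$. The presence of $i$ multiplies the probability of each allocation to the others by a factor between $1-s+se^{-\varepsilon}$ and $1-s+se^{\varepsilon}$. The upper factor equals $e^{\varepsilon/2}/\cosh(\varepsilon/2)\le e^{\varepsilon/2}$. The product of the two factors is at least $1$ by the Cauchy–Schwarz inequality, so the lower one is at least $e^{-\varepsilon/2}$.

Part (c) follows from $\mathrm{Off}(2\varepsilon)/(1+e^{2\varepsilon})\le\mathrm{On}(\varepsilon)\le\mathrm{Off}(\varepsilon)$. ∎

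*Remark 2.* For $\delta=0$ the sample algorithm has the same output distribution in every order. It therefore remains private when the order is public, provided the sample is secret.

By the argument of [19], the ratio in (a) is also a single-sample prophet inequality for every fixed order. Suppose that the candidates have independent random records, and that one independent copy of each is known. Use the copies for sampled candidates and the real records for the others. The resulting instance has the correct distribution and is independent of the choice of the sample.

**Theorem 2.** *Let $\varepsilon>0$ and $1/(1+e^\varepsilon)<s\le1$. There are an $\varepsilon$-JDP mechanism $M$ and an integer $n$ such that no secretary algorithm has its output distributed as $M(Y_s)$ on all instances with $n$ candidates.*

*Remark 3.* The theorem concerns exact simulation. A particular problem may admit a better ratio than Corollary 1 gives.

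*Proof.* Since $se^\varepsilon>1-s$, we can fix $\gamma\in(0,\varepsilon)$, $t\in(0,s)$ and an integer $L\geq 1$ with
$$Lse^\gamma>1+L(1-t).\tag{1}$$
Each candidate has a group in $\{1,\dots,K\}$ and a sign $x_i=\pm1$. Let $N_b$ be the number of input candidates in group $b$. The mechanism $M_K$ draws a group $b$ with probability proportional to $e^{\gamma N_b}$, as in [22]. Independently it draws an integer $z$ with probability proportional to $\exp(-(\varepsilon-\gamma)|z-\sum_i x_i|)$. It gives the outcome $z$ to all members of group $b$ and rejects the rest.

Adding a candidate multiplies each weight $e^{\gamma N_b}$, and also their sum, by a factor in $[1,e^\gamma]$. It changes $\sum_ix_i$ by one. So the probability of any pair $(b,z)$ changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$. This pair determines the outcomes of the other candidates, hence $M_K$ is $\varepsilon$-JDP.

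Suppose that for every $K$ some secretary algorithm simulates $M_K(Y_s)$ for $n=LK$. Give it independent candidates, each with a uniform group and an independent sign of mean $\theta/\sqrt n$. Denote the resulting probability by $\mathbb P_\theta$, and let $K\to\infty$.

*The algorithm must accept many candidates.* In $Y_s$, any two group sizes converge jointly to independent Poisson variables of mean $Ls$, and their exponential moments are bounded uniformly in $K$. By Chebyshev's inequality, $\sum_bN_be^{\gamma N_b}/\sum_be^{\gamma N_b}\to Lse^\gamma$ in probability. By Fatou's lemma, the expected number of accepted candidates is at least $Lse^\gamma-o(1)$.

*The algorithm must wait.* Let $m=\lfloor tn\rfloor$. Let $E$ be the event that one of the first $m$ arrivals receives an outcome $z\le0$. Write $\Phi$ for the standard normal distribution function. Exact simulation and the central limit theorem give, for fixed $\theta>0$,
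$$\limsup \mathbb P_\theta[E]\le\Phi(-\theta\sqrt s).$$
Let $H$ be the event that the first $m$ signs sum to at most $-c\sqrt{m}$. Then $\mathbb P_\theta[H]\to\Phi(-c-\theta\sqrt t)$ for every $\theta\ge0$.

If $\mathbb P_0[E]\not\to0$, then for a large constant $c$ we have $\mathbb P_0[E]\ge\mathbb P_0[H]$ along a subsequence. Both events depend only on the first $m$ arrivals and the algorithm's coins. On this information the likelihood ratio $\ell=d\mathbb P_\theta/d\mathbb P_0$ is an increasing function of the sum of the signs. So for some $\ell_0>0$ we have $\ell\le\ell_0$ on $H$ and $\ell\ge\ell_0$ off $H$. Therefore
$$\mathbb P_\theta[E]-\mathbb P_\theta[H]\ge\ell_0\big(\mathbb P_0[E]-\mathbb P_0[H]\big)\ge0 .$$
This gives $c+\theta\sqrt t\ge\theta\sqrt s$ for all $\theta>0$, which is false. Hence $\mathbb P_0[E]\to0$. The symmetric argument handles $z\ge0$. Thus, with $\mathbb P_0$-probability $1-o(1)$, the first $m$ arrivals are rejected.

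Finally, all accepted candidates lie in one group. After the first acceptance, each arrival belongs to that group with probability $1/K$. The expected number of accepted candidates under $\mathbb P_0$ is therefore at most $1+L(1-t)+o(1)$. This contradicts (1). ∎

Definition 3 is also necessary for an order-independent simulation. A similar observation for contention resolution appears in [18].

**Fact 2.** *If the output distribution of a sample algorithm of rate $s<1$ does not depend on the order, then it $(1-s,0)$-hides winners.*

*Proof.* Let $i$ arrive last. To be accepted, $i$ must be unsampled, which has probability $1-s$. On this event the earlier decisions are those of a run on the instance without $i$. ∎

## 4 Hiding participation

We now consider two generalizations of the classical secretary problem.

- In the *poset problem* the candidates are partially ordered and at most one may be accepted. A mechanism has *accuracy* $\alpha$ if on every nonempty poset it accepts a maximal element with probability at least $\alpha$.
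- In the *matroid problem* the candidates are linearly ordered elements of a matroid, and the accepted set must be independent. The greedy basis $G(Y)$ consists of the candidates not spanned by better ones. A mechanism has *accuracy* $\alpha$ if on every instance it accepts each member of $G(Y)$ with probability at least $\alpha$.

Let $\varepsilon_0=0.657\ldots$ be the positive root of $(e^\varepsilon-1)\ln(1+e^\varepsilon)=1$.

**Theorem 3.** *Let $\varepsilon>0$. The following hold for both the poset problem and the matroid problem.*

*(a) No $\varepsilon$-JDP mechanism, even an offline one, has accuracy greater than $\tanh(\varepsilon/2)$.*

*(b) For $\varepsilon\le\varepsilon_0$ there is an $\varepsilon$-JDP secretary algorithm with accuracy $\tanh(\varepsilon/2)$. For $e^\varepsilon\le(1+\sqrt5)/2$ a sample algorithm achieves this in every order.*

*(c) There is a $1$-JDP secretary algorithm with accuracy $1/e$.*

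*Remark 4.* Both problems contain the classical one, so no secretary algorithm has accuracy above $1/e$ [2]. Hence the optimum is $\tanh(\varepsilon/2)$ for $\varepsilon\le\varepsilon_0$ and $1/e$ for $\varepsilon\ge1$. In between, it lies in $[0.317,\,0.368]$.

Throughout this section $a=e^{-\varepsilon}$, so that $\tanh(\varepsilon/2)=(1-a)/(1+a)$.

*Proof of Theorem 3(a).* Let $C_n$ be the chain $1<\dots<n$, from which at most one candidate may be accepted. Let $M$ have accuracy $\alpha$, and put $r_n=\mathbb P[M(C_n)=\emptyset]$.

Adding $j+1,\dots,n$ to $C_j$ one at a time gives $\mathbb P[M(C_n)=\{j\}]\ge a^{n-j}\alpha$. Hence $r_n\le1-\alpha(1-a^n)/(1-a)$.

Next, apply privacy of candidate $n+1$ to the event that none of the others is accepted. It gives $r_n\ge a(r_{n+1}+\alpha)$, and by iteration $r_n\ge\alpha a/(1-a)$. Combining the two bounds and letting $n\to\infty$ yields $\alpha(1+a)/(1-a)\le1$. ∎

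### 4.1 Accuracy and privacy of a thinned greedy choice

For matroids we use the standard exchange property
$$G(X+i)-i\subseteq G(X),\qquad |G(X)\setminus G(X+i)|\le1.\tag{2}$$
The inclusion holds because spans can only grow. The inequality follows because the rank cannot decrease.

For a nonempty poset $X$, start at a uniformly random element. While the current element is not maximal, move to a uniformly random element above it. The endpoint $g(X)$ is the *greedy maximum* of [3]. Put $G(X)=\{g(X)\}$, $G(\emptyset)=\emptyset$, and
$$m_u(Y,j)=\mathbb P\big[g((Y-j)_u+j)=j\big].$$
The next lemma is proved in the Appendix.

**Lemma 1.** *(a) For $j\in X$ we have $\mathbb P[g(X+i)=j]\le2\,\mathbb P[g(X)=j]$.*

*(b) The function $m_u(Y,j)$ is non-increasing in $u$. Its sum over the maximal elements $j$ of a nonempty poset $Y$ is at least $1$.*

In both problems, let $G_\beta(X)$ be obtained by keeping each member of $G(X)$ independently with probability $\beta$.

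**Lemma 2.** *For $0\le\beta<1$ and $A\subseteq X$,*
$$\mathbb P[i\in G(X+i),\ G_\beta(X+i)-i=A]\le\frac{\mathbb P[G_\beta(X)=A]}{1-\beta}.$$
*If $\beta\ge1/2$, the condition $i\in G(X+i)$ may be omitted.*

*Proof.* For matroids, $G(X)$ is $G(X+i)-i$ together with at most one further element, by (2). That element is discarded with probability $1-\beta$, which gives both claims.

For posets, the right side is at least $1$ when $A=\emptyset$. When $A=\{j\}$, the left side is zero. If the condition on $i$ is omitted, it is at most $2\,\mathbb P[G_\beta(X)=A]$ by Lemma 1(a), and $2\le1/(1-\beta)$. ∎

Consider the mechanism
$$N(Y)=G_\beta(Y_s),\qquad s=1-a,\quad\beta=\frac1{1+a}.\tag{3}$$

**Fact 3.** *The mechanism $N$ is $\varepsilon$-JDP and has accuracy $\tanh(\varepsilon/2)$.*

*Proof.* Condition on $X_s$ and apply Lemma 2. The presence of $i$ multiplies the probability of each allocation to the others by a factor between $1-s=a$ and $1-s+s/(1-\beta)=1/a$.

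In a matroid, a member of $G(Y)$ belongs to $G(Y_s)$ whenever it lies in $Y_s$. In a poset, $G(Y_s)$ contains a maximal element of $Y$ with probability $s\sum_{j\text{ maximal}}m_s(Y,j)\ge s$. In both cases the accuracy is $s\beta=\tanh(\varepsilon/2)$. ∎

Theorem 1 puts $N$ online for small $\varepsilon$. To cover the full range in (b), and later to reach $1/e$, we use a construction specific to random order. It follows the method of [6,7,8].

Fix $p\in(0,1)$ and a continuously differentiable non-decreasing function $\kappa:[p,1]\to[0,1]$ with $\kappa(p)=0$. The *experiment with horizon $t\in[p,1]$* gives the candidates independent marks $\xi_j$, uniform on $[0,t]$. Write $Y(u)=\{j:\xi_j\le u\}$. Each $j\in G(Y(p))$ is *kept*, independently, with probability $\kappa(\min(t,d_j))$. The deadlines $d_j$ are of one of two types.

- **Type I** (both problems): $d_j=1$.
- **Type II** (matroids): $d_j$ is the first $u\in[p,1]$ at which $j$ is spanned by the members of $Y(u)$ better than $j$. If there is no such $u$, then $d_j=1$.

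Let $w_t(X,A)$ be the probability that the kept set on the instance $X$ is $A$. On the instance $Y=X+i$, conditioned on $\xi_i\le p$, let $v_t(X,A,i)$ be the probability that $i\in G(Y(p))$, that $d_i>t$, and that the kept subset of $X$ is $A$.

**Lemma 3.** *Suppose that $p\,\kappa'(t)\,v_t(X,A,i)\le w_t(X,A)$ for all $X,A,i$ and all $t\in(p,1)$. Then some secretary algorithm outputs $A$ with probability $w_1(Y,A)$, for all $Y$ and $A$.*

The proof is in the Appendix.

*Proof of Theorem 3(b).* By Fact 3 it suffices to realize $N$ online. Use Type I with $p=s$ and $\kappa(t)=1-(1-\beta)^{(t-p)/(1-p)}$. At horizon $1$ the kept set is distributed as $N(Y)$. Lemma 2, applied conditionally on the marks, gives $v_t\le w_t/(1-\kappa(t))$. For $\varepsilon\le\varepsilon_0$,
$$\frac{p\,\kappa'(t)}{1-\kappa(t)}=\frac{s}{1-s}\ln\frac1{1-\beta}=(e^\varepsilon-1)\ln(1+e^\varepsilon)\le1,$$
so Lemma 3 applies.

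Lemma 2 also shows that $G_\beta$ $(\lambda,0)$-hides winners with $\lambda=\beta/(1-\beta)=e^\varepsilon$. Theorem 1 therefore realizes $N$ in every order if $1-a\le1/(1+e^\varepsilon)$. This is equivalent to $e^\varepsilon\le(1+\sqrt5)/2$. ∎

*Remark 5.* On a linear order, $N$ selects the $k$-th best candidate with probability $s\beta a^{k-1}$. So it also hides preferences in the metric $d_1$ of [1], with parameters $(\varepsilon,0)$, if selecting nobody is permitted. At $\varepsilon=1/2$ it succeeds with probability $0.244\ldots$. The mixture analyzed in [1] gives about $0.127$ at this $\varepsilon$ with $\delta=0.05$.

### 4.2 Privacy at the optimal accuracy

From now on $p=1/e$. For matroids we take Type II with $\kappa(u)=\ln(u/p)$, a survivor distribution in the manner of [7,8]. Fix a horizon $t$, an instance $X+i$ and a set $A\subseteq X$. For $x\in[p,t]$ put
$$D(x)=\mathbb P[\text{the kept subset of }X\text{ is }A\mid\xi_i=x].$$
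A mark below $p$ acts like the mark $p$. A candidate with mark $t$ has no effect, so $D(t)=w_t(X,A)$.

**Lemma 4.** *(a) The function $xD(x)$ is non-decreasing on $[p,t]$.*

*(b) If $t=1$, then $D(x)\ge\kappa(x)D(1)$.*

The proof is in the Appendix. Comparing the two endpoints in (a) gives a capacity inequality of the kind proved in [7,8], and our induction follows their scheme. Privacy needs the intermediate marks and the lower bound (b) as well.

*Proof of Theorem 3(c) for matroids.* By Lemma 4(a), $v_t\le D(p)\le(t/p)\,w_t$. Since $p\kappa'(t)=p/t$, Lemma 3 gives a secretary algorithm. Its output is a subset of a greedy basis, hence independent. A member of $G(Y)$ has deadline $1$, so it is accepted with probability $p\,\kappa(1)=1/e$.

Without $i$, the accepted set is $A$ with probability $D(1)$. With $i$, the accepted subset of $X$ is $A$ with probability $pD(p)+\int_p^1D(x)\,dx$. By Lemma 4 this quantity lies between
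$$D(1)\int_p^1\ln(x/p)\,dx=\frac{D(1)}e\qquad\text{and}\qquad D(1)\Big(1+\int_p^1\frac{dx}x\Big)=2D(1).$$
Hence the algorithm is $1$-JDP. ∎

*Proof of Theorem 3(c) for posets.* We use a slight variant of the rule of [3]. Assign sorted independent uniform times in $[0,1]$ to the arrivals, so that the candidates have independent uniform arrival times. *Tag* an arrival if it equals a freshly drawn greedy maximum of the candidates seen so far, itself included. Stop at the first tag after time $p$ and accept that candidate. There is one exception: if this is the very first arrival, at time $u$, accept it with probability $p/u$ and otherwise accept nobody.

Condition on $j$ arriving at time $u>p$ and on the set of its $m\ge1$ predecessors. Expose their order backwards. The $r$-th of them is tagged with probability $1/r$, whatever happened later. If $k$ of them arrived before $p$, there is thus no tag in $(p,u)$ with probability $k/m$. The mean of this is $p/u$. The exception supplies the same factor for $m=0$. Hence $j$ is accepted with probability
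$$q(Y,j)=\int_p^1\frac pu\,m_u(Y,j)\,du .$$
By Lemma 1(b) the accuracy is at least $p\ln(1/p)=1/e$.

By Lemma 1(a),
$$(1-u)\,m_u(X,j)\le m_u(X+i,j)\le(1+u)\,m_u(X,j).$$
So $q(X+i,j)\le2q(X,j)$. Both $1-u$ and $m_u(X,j)$ are non-increasing, and $du/u$ is a probability measure on $[p,1]$. Chebyshev's integral inequality gives
$$q(X+i,j)\ge q(X,j)\int_p^1(1-u)\frac{du}u=\frac{q(X,j)}e .$$

It remains to consider the event that nobody in $X$ is accepted. We have $\sum_ju\,m_u(Y,j)=\mathbb P[Y_u\neq\emptyset]\le1$. So on every instance somebody is accepted with probability at most $\int_p^1p\,u^{-2}du=1-1/e$. With or without $i$, the event therefore has probability in $[1/e,1]$. ∎

## 5 Conclusions and Future Work

A mechanism that hides participation can be run online on a constant fraction of the candidates, and $1/(1+e^\varepsilon)$ is the best fraction for exact simulation. By Corollary 1, impossibility results for secretary or single-sample prophet algorithms in welfare problems carry over to jointly private offline mechanisms. For matroids and posets, deciding online costs no accuracy when $\varepsilon\le\varepsilon_0$, and privacy costs no accuracy when $\varepsilon\ge1$.

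We have not determined the optimum for $\varepsilon_0<\varepsilon<1$, and we do not claim that $\varepsilon_0$ is the largest value at which $\tanh(\varepsilon/2)$ is attainable. Our secretary algorithms are proved private only when the arrival order is hidden. It would be interesting to find a general reduction for a public order that needs no secret sample. Another question is whether the reduction can be made efficient when the offline mechanism can only be sampled.

## Appendix

This appendix proves Lemmas 1, 3 and 4.

*Proof of Lemma 1.* (a) Take a walk in $X+i$ that ends at $j$, and delete $i$ from it if it occurs. The result is a possible walk $z_0<\dots<z_k=j$ in $X$. Its probability is $\prod_{r=0}^k1/|U_r|$, where $U_0=X$ and $U_r$ is the set of elements of $X$ above $z_{r-1}$.

This walk has at most two preimages, because $i$ fits into a chain in at most one position. Neither preimage has a larger probability: the sets $U_r$ can only grow, and a visit to $i$ contributes one more factor, which is at most $1$.

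(b) This is the argument of [3, Lemmas 4 and 5]. Give the candidates independent uniform weights in $[0,1]$, and let the walk always choose the available element of least weight. The weights of the elements above the current one remain exchangeable, so this is the same random walk. Weights increase along it.

Let $j$ be maximal. If $j$ has weight at most $u$, the elements of weight above $u$ do not affect whether the walk ends at $j$. Hence
$$m_u(Y,j)=\mathbb P[g(Y)=j\mid j\text{ has weight at most }u].$$
Lowering the weight of the endpoint keeps it the endpoint, so this is non-increasing in $u$. The sum over maximal $j$ equals $1$ at $u=1$, and so is at least $1$ for all $u$.

For general $j$, let $U$ be the set of elements above $j$. Then $m_u(Y,j)=(1-u)^{|U|}m_u(Y\setminus U,j)$, which is again non-increasing. ∎

*Proof of Lemma 3.* Put
$$W_t(X,A)=t^{|X|}w_t(X,A),\qquad F_t(X,A,i)=p\,\kappa'(t)\,t^{|X|}v_t(X,A,i).$$
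By assumption $0\le F_t\le W_t$. We first show that
$$W_t(Y,A)=p^{|Y|}\mathbf 1[A=\emptyset]+\int_p^t\Big[\sum_{i\in A}F_u(Y-i,A-i,i)+\sum_{i\in Y\setminus A}\big(W_u(Y-i,A)-F_u(Y-i,A,i)\big)\Big]du.\tag{4}$$

Let $h_t(\xi)$ be the probability of keeping exactly $A$ given the marks, so that $W_t(Y,A)=\int_{[0,t]^Y}h_t(\xi)\,d\xi$. The function $h_t(\xi)$ is Lipschitz in $t$. With $\tau=\max(p,\max_j\xi_j)$ we may therefore write $h_t=h_\tau+\int_\tau^t\partial_uh_u\,du$.

Integrate the first term over the marks. The region $\tau=p$ contributes $p^{|Y|}\mathbf 1[A=\emptyset]$. If $i$ has the largest mark $u>p$, then at horizon $u$ it is not kept and affects nobody. These regions contribute $\int_p^t\sum_{i\notin A}W_u(Y-i,A)\,du$.

For the second term, the product rule gives, for almost every $u$,
$$\partial_uh_u(\xi)=\kappa'(u)\sum_{i\in Y}\pm\,\mathbb P\big[i\in G(Y(p)),\ d_i>u,\ \text{the kept subset of }Y-i\text{ is }A-i\ \big|\ \xi\big].$$
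The sign is plus exactly when $i\in A$. Over $[0,u]^Y$, the $i$-th term integrates to $\pm F_u(Y-i,A-i,i)$. This proves (4).

The algorithm generates independent uniform arrival times as in Section 4.2 and rejects everybody up to time $p$. Suppose that $i$ arrives at time $u>p$, after the set $X$, of which $A$ was accepted. Then $i$ is accepted with probability $F_u(X,A,i)/W_u(X,A)$, where $0/0=0$.

Let $\widehat W_t(Y,A)$ be the probability that, in a run on $Y$, everybody arrives by time $t$ and the accepted set is $A$. We have $\widehat W=W$ on the empty instance. Assume that this holds on all proper subsets of $Y$. Conditioning on the identity and the time of the last arrival shows that $\widehat W_t(Y,A)$ equals the right side of (4). By induction $\widehat W=W$, and taking $t=1$ finishes the proof. ∎

*Proof of Lemma 4.* A candidate in $Y(p)\setminus G(Y(p))$ has deadline $p$. So, given the marks, every $j$ is kept independently with probability $\mathbf 1[\xi_j\le p]\,\kappa(\min(t,d_j))$. The deadline $d_j$ depends only on the marks of better candidates.

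(a) Let $H$ be an initial segment of the ranking, with fixed marks in $[p,t]$. Let $R$ be the set of the remaining candidates, whose marks are random. Fix $A\subseteq R$, and let $Q$ be the probability that the kept subset of $R$ is $A$. We claim that for every $i\in H$ the product $\xi_iQ$ is non-decreasing in $\xi_i$. Part (a) then follows by conditioning on the marks and coins of the candidates better than $i$.

We use induction on $|R|$. If $R=\emptyset$, then $Q=1$. Otherwise let $j$ be the best member of $R$. Write $Q(x)$ for the value at $\xi_i=x$. Write $Q(x,z)$ for the corresponding probability for the segment $H+j$ and the set $A-j$, with $\xi_i=x$ and $\xi_j=z$. Let $d(x)=\min(t,d_j)$. Then
$$tQ(x)=\begin{cases}p\,\kappa(d(x))\,Q(x,p),&j\in A,\\[2pt] p\,\big(1-\kappa(d(x))\big)\,Q(x,p)+\int_p^tQ(x,z)\,dz,&j\notin A.\end{cases}$$

Let $S_u$ be the span of the members of $H-i$ with marks at most $u$. Put $c=d(p)$ and $b=d(t)$. At time $u$, candidate $j$ is spanned if and only if either $j\in S_u$, or $u\ge x$ and $j\in\mathrm{span}(S_u\cup\{i\})$. Hence $d(x)=\min(b,\max(c,x))$. On $[p,c]$ and on $[b,t]$ the function $d$ is constant, so $xQ(x)$ is non-decreasing there by induction.

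It remains to treat $x\in[c,b]$ with $c<b$, where $d(x)=x$. Here $j\in\mathrm{span}(S_c\cup\{i\})\setminus S_c$. By the exchange axiom,
$$\mathrm{span}(S_u\cup\{i\})=\mathrm{span}(S_u\cup\{j\})\qquad\text{for all }u\ge c .$$
The pairs of marks $(x,z)$ and $(t,\min(x,z))$ therefore generate the same spans at all times. So $Q(x,z)=Q(t,\min(x,z))$. By induction $h(z)=zQ(t,z)$ is non-decreasing.

If $j\in A$, then $t\,xQ(x)=x\,\kappa(x)\,h(p)$, which is non-decreasing. If $j\notin A$, put $f=h-h(p)$, a nonnegative non-decreasing function. Since $\kappa(x)=\ln(x/p)$,
$$t\,xQ(x)=t\,h(p)+x\int_p^x\frac{f(z)}z\,dz+(t-x)f(x).$$
For $c\le x<y\le b$, the right side increases from $x$ to $y$ by at least
$$f(x)\big(y\ln(y/x)-(y-x)\big)\ge0 .$$
This completes the induction.

(b) The case $x=p$ is trivial, so let $x>p$. Fix the marks of $X$. For $j\in X(p)$, let $d_j$ be its deadline without $i$, and let $d_j'\le d_j$ be its deadline when $\xi_i=x$. If $u\in[d_j',d_j)$, then $u\ge x$ and $j\in G(X(u))\setminus G(X(u)+i)$. By (2), the intervals $[d_j',d_j)$ are pairwise disjoint subsets of $[x,1]$.

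Assume that $A$ has positive conditional probability without $i$, as otherwise there is nothing to prove. Adding $i$ can only increase the factors $1-\kappa(d_j)$ of the candidates in $X(p)\setminus A$. The product of the factors of the members of $A$ is multiplied by
$$\prod_{j\in A}\frac{\kappa(d_j')}{\kappa(d_j)}=\exp\Big(-\sum_{j\in A}\int_{d_j'}^{d_j}\frac{\kappa'(u)}{\kappa(u)}\,du\Big)\ge\exp\Big(-\int_x^1\frac{\kappa'(u)}{\kappa(u)}\,du\Big)=\kappa(x).$$
Averaging over the marks of $X$ gives $D(x)\ge\kappa(x)D(1)$. ∎
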